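# Depth Collapse in One-Input Monotone Networks with Bounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural autoregressive flows obtain invertibility from networks with one real input and positive weights. One hidden layer of sigmoids is already universal, so we ask what depth adds. Consider such a network from $[0,1]$ to $[0,1]$, with sigmoid, tanh, softplus, ELU or (leaky) ReLU activations, $N$ units, depth $L$ and weights at most $W\ge2$. We prove that a single positive layer of
$$O\big(N\,(L\log(NW)+\log(1/\epsilon))\,\log^3(1/\epsilon)\big)$$
sigmoids reproduces its derivative within $\epsilon$ in $L^1$.

Positivity can also be exponentially expensive. We give a density with $2^n$ modes whose distribution function takes $n+1$ signed ReLU units. Approximating this density within $1/8$ takes $\Omega(2^{n/2}/\sqrt B)$ of the above units if the weights lie in $[0,2^B]$.

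Restrictions on both the activations and the weights are necessary. Logit activations let a deep dense sigmoidal flow of width four and depth $n+2$ fit this density. With unbounded weights, polynomially many positive-weight sigmoids simulate any Boolean circuit that computes a nondecreasing function of one integer.

## 1. Introduction

Networks with positive weights, known as **monotone networks**, are a standard way to parameterize an increasing function of one variable. (1) In **normalizing flows**, they serve as the invertible scalar transformation, or **transformer** (Huang et al., 2018; De Cao et al., 2019). (2) In **conditional density estimation**, they represent distribution functions and cumulative hazards (Chilinski & Silva, 2020; Omi et al., 2019). In both settings the likelihood depends on the derivative of the network.

Huang et al. (2018) introduced neural transformers to capture multimodality, and proved universality with one hidden layer. They also proposed a deeper architecture and suggested trying other activations. Universality does not distinguish between these choices. For unconstrained networks, depth produces exponentially many oscillations even with one input (Telgarsky, 2016). One might therefore expect a deep monotone transformer to produce exponentially many modes.

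We show that this expectation fails for the usual activations and weights of polynomial bit length. Every such transformer is approximately a small mixture of logistic distribution functions.

### 1.1 Contributions of this work

Our main result (Theorem 1) replaces a one-input monotone network of any depth by one positive layer of sigmoids. It holds for a class of Lipschitz, piecewise analytic activations. The new width is nearly linear in the number of units, logarithmic in the path norm, and polylogarithmic in the accuracy. The resulting densities can consequently be learned in nearly linear time in the sample size.

We then give an exponential separation between positive and signed networks with one input and bounded weights (Theorem 2). The deep dense architecture of Huang et al. escapes this lower bound. Its logit activations, introduced to correct the range of the output, give it an exponential advantage.

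Finally, we show that no comparable lower bound holds for the number of units alone (Theorem 3). With one input and sigmoid activations, the exponential cost of positivity can be moved entirely into the magnitude of the weights.

## 2. Background

An **autoregressive flow** computes $y_t=\tau(x_t;c(x_{1:t-1}))$. The **conditioner** $c$ supplies the parameters of the increasing transformer $\tau$. Write $\sigma(t)=1/(1+e^{-t})$. With a logistic base distribution, the conditional distribution function of $x_t$ is $F=\sigma\circ\tau$ and its density is $F'$. We therefore compare transformers by the $L^1$ distance between derivatives.

A **deep sigmoidal flow (DSF)** transformation has one hidden layer. Before its final logit, it computes
$$\sum_{j=1}^k w_j\,\sigma(a_jx+b_j),\qquad w_j,a_j>0,\quad \sum_jw_j=1,$$
the distribution function of a mixture of $k$ logistics.

A **deep dense sigmoidal flow (DDSF)** composes layers
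$$h\mapsto\sigma^{-1}\big(w\,\sigma(a\odot(uh)+b)\big),$$
where $a>0$ and the matrices $w,u$ are row-stochastic. We allow zero entries in $w$ and $u$, which preserves strict monotonicity of the transformer.

## 3. Monotone Transformers

A **network** with $N\ge1$ units has preactivations
$$g_v(x)=b_v+a_vx+\sum_{u<v}w_{vu}\,\phi_u(g_u(x)),\qquad v=1,\dots,N+1,$$
and output $F=g_{N+1}$. It is **monotone** if all weights $a_v,w_{vu}$ are nonnegative, and **signed** if they are unrestricted. Skip connections are allowed, and biases are always unrestricted. The **depth** $L$ is the largest number of units on a path.

Let $w(P)$ be the product of the weights on a path $P$ starting at the input. The chain rule gives
$$g_v'=\sum_{P\to v}w(P)\prod_{u\text{ interior to }P}\phi_u'(g_u).\tag{1}$$
We measure the weights by the **path norm**
$$\Lambda=\max\Big\{2,\ \sum_{v\le N+1}\sum_{P\to v}w(P)\Big\}.$$
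If the weights lie in $[0,W]$ with $W\ge1$, then $\Lambda\le((N+1)W)^{L+1}$.

### 3.1 Activation Functions

Let $\kappa\ge1$. A nondecreasing, 1-Lipschitz activation $\phi$ is **$\kappa$-regular** if:

1. The line splits into at most $\kappa$ closed intervals with disjoint, nonempty interiors. Inside each, $\phi'$ agrees with a function $\psi$ that is holomorphic and satisfies $|\psi'|\le\kappa|\psi|$ on the complex $1/\kappa$-neighborhood of the interval.
2. The limits $\phi'(\pm\infty)$ exist, and $|\phi'(t)-\phi'(\pm\infty)|\le\kappa e^{-|t|/\kappa}$ for $\pm t>0$.

Sigmoid, tanh, softplus, ELU, ReLU, leaky ReLU and hard tanh are 4-regular, as are their reflections $-\phi(-t)$. For the first three, $\psi'/\psi$ equals $-\tanh(z/2)$, $-2\tanh z$ and $\sigma(-z)$. For the others, each $\psi$ is constant or equal to $e^z$. Different units may use different activations.

### 3.2 Counting Modes

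Positivity has two consequences. Each preactivation moves in only one direction, and the terms of (1) cannot cancel. These facts already bound the number of modes, without analyticity and for any number of inputs.

**Proposition 1** (Few oscillations along chains). *Let $F$ be a monotone network on $\mathbb R^D$ with $N$ units and path norm $\Lambda$. Assume each activation is nondecreasing and 1-Lipschitz, with a unimodal or monotone right derivative. Let $x^0\le x^1\le\cdots$ be a finite chain in the coordinatewise order, and let $y_i$ be the right partial derivative $\partial_1F(x^i)$. For $0<\alpha\le1$, the number of indices $i$ with*
$$\max(y_{i-1},y_i)\ge\max\{\alpha,\ 2\min(y_{i-1},y_i)\}$$
*is at most $7N\log(4\Lambda/\alpha)$.*

This covers all the activations listed above, as well as arctan and softsign. See Appendix A for the proof.

## 4. Deep Monotone Transformers are Shallow

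To prove the main theorem, we cut the domain into intervals on which the unsaturated preactivations move by a small total amount. Monotonicity bounds the number of intervals. On each one, (1) is approximately an analytic differential equation, and the absence of cancellation controls its solution on a complex disc. We then represent each analytic piece by a short positive mixture of logistics. See Appendices B and C.

**Theorem 1** (Depth collapse). *Let $F$ be a one-input monotone network with $N$ $\kappa$-regular units and path norm $\Lambda$, and assume $F(1)-F(0)\le1$. For $0<\epsilon\le1/2$ there is a function $G(x)=\sum_{j=1}^kw_j\sigma(a_jx+b_j)$ with $w_j,a_j>0$ and*
$$k\le C_\kappa\,N\log(N\Lambda/\epsilon)\,\log^3(1/\epsilon)$$
*such that*
$$\int_{\mathbb R}\big|F'\mathbf 1_{[0,1]}-G'\big|\le\epsilon.$$
*In particular, $|F-F(0)-G|\le\epsilon$ on $[0,1]$. The constant $C_\kappa$ depends only on $\kappa$.*

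Linear dependence on $N$ is necessary, since $N$ sufficiently narrow, separated spikes of equal mass require $\Omega(N)$ unimodal components.

The bound counts units, which may be far fewer than the weights. A dense transformer of width $d$ and depth $L\ge2$ has order $d^2L$ weights. If these are polynomially bounded, its shallow replacement has $\tilde O(dL^2)$ parameters. At fixed depth, this is about the square root of the original number.

**Corollary 1** (Conditionals are small logistic mixtures). *Fix a context $x_{1:t-1}$ of an autoregressive flow. Suppose the conditional distribution function is a monotone network with $N$ $\kappa$-regular units and path norm $\Lambda$, and has mass at most $\epsilon\le1/2$ outside $[-R,R]$, where $R\ge1$. Then the conditional density is within $4\epsilon$ in $L^1$ of a DSF density of width $O_\kappa(N\log(N\Lambda R/\epsilon)\log^3(1/\epsilon))$.*

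This applies to one block neural autoregressive flow (De Cao et al., 2019) with a logistic base. There the context changes only the biases, so $\Lambda$ is the same for all contexts.

**Corollary 2** (Efficient learning). *Let $\mathcal F$ be the class of probability densities $F'$ on $[0,1]$ given by monotone networks with at most $N$ $\kappa$-regular units and path norm at most $\Lambda$. Let $0<\epsilon\le1/2$. There is an algorithm that takes*
$$O_\kappa\big(\epsilon^{-2}N\log(N\Lambda/\epsilon)\log(1/\epsilon)\big)$$
*samples from any density $\pi$ on $[0,1]$ and runs in nearly linear time. With probability at least $9/10$, it returns a piecewise polynomial $\hat\pi$ with*
$$\|\hat\pi-\pi\|_1\le4\inf_{f\in\mathcal F}\|f-\pi\|_1+\epsilon.$$

### 4.1 The Price of Positive Weights

On $[0,1]$, define
$$F_n(x)=x+\tfrac34\operatorname{dist}(x,2^{-n}\mathbb Z).$$
This is a bi-Lipschitz distribution function. Its density alternates between $7/4$ and $1/4$ over $2^n$ periods.

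**Theorem 2** (An exponential separation with one input). *Let $n\ge1$.*

*(a) Let $F$ be a one-input monotone network with activations as in Proposition 1. If $\|F'-F_n'\|_1\le1/8$ or $\|F-F_n\|_\infty\le2^{-n-4}$ on $[0,1]$, then*
$$14N\log(4\Lambda)\ge2^n.$$
*In particular, if all weights are at most $2^B$ with $B\ge1$, then $N\ge2^{n/2}/(8\sqrt B)$.*

*(b) A signed network with $n+1$ ReLU units computes $F_n$ exactly. A signed network with $O(n^4)$ sigmoid units and weights $2^{O(n)}$ approximates it uniformly within $2^{-n-4}$.*

*(c) There is a DDSF $F$ with $n+2$ layers, width four and parameters of magnitude $2^{O(n)}$ such that $\|F'-F_n'\|_1=O(2^{-n})$.*

Thus replacing the sigmoid and logit pairs of DDSF by tanh, ELU or leaky ReLU units can cost an exponential factor. See Appendix D for the proof.

### 4.2 Unbounded Weights

The dependence on $\Lambda$ in Theorems 1 and 2 cannot be removed, even for sigmoids.

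**Theorem 3** (Unbounded weights simulate circuits). *Let $f:\{0,\dots,2^n-1\}\to\{0,\dots,2^n-1\}$ be nondecreasing and computed by a Boolean circuit with $K$ gates, negations allowed. There is a one-input monotone sigmoid network $F$ with $\mathrm{poly}(n,K)$ units such that $|F(j)-f(j)|\le2^{-n}$ for all $j$.*

*In particular, a monotone sigmoid network with $\mathrm{poly}(n)$ units approximates $F_n$ uniformly within $2^{-n-4}$.*

By Theorem 2(a), the latter network has a weight whose logarithm is at least $2^n/\mathrm{poly}(n)$. The construction superimposes a signed computation on a very large increasing signal, then removes that signal one input bit at a time. See Appendix E.

## 5. Related work

Sill (1997), Daniels & Velikova (2010) and Sartor et al. (2025) prove universality for several monotone architectures. Wehenkel & Louppe (2019) argue that weight constraints limit the expressiveness of transformers. Shchur et al. (2020) find that simple mixtures compete with flow models of event times. Theorems 2 and 1 give precise statements in these two directions.

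The closest earlier work is that of Mikulincer & Reichman (2022). They prove an exponential separation for monotone **threshold** networks in high dimension, and note that extending it to sigmoids appears to require new ideas. They also use the fact that a threshold unit switches at most once along a chain. Proposition 1 and Lemma 1 extend that observation quantitatively to units whose slopes vary continuously. Our separation concerns a different function and leaves their high-dimensional question aside. Hertrich & Loho (2024) and Bakaev et al. (2025) obtain lower bounds for convex monotone networks by polyhedral methods.

Several ingredients are borrowed. The sawtooth recursion follows Telgarsky (2016), and the path norm is a variant of that of Neyshabur et al. (2015). Summing changes of logarithmic slopes is the bounded distortion argument of one-dimensional dynamics (de Melo & van Strien, 1993). Geometric refinement near endpoints is classical, as in Newman (1964). Storing a signal together with its negative is standard in circuit complexity. Embedding an arbitrary computation in an order-preserving system recalls Smale (1976).

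## 6. Conclusion

For regular activations and weights of polynomial bit length, deep monotone transformers are polynomially equivalent to mixtures of logistics. Logit activations or unbounded weights can give exponentially more modes.

These results concern a single transformer. We do not bound the size of a conditioner that outputs the shallow parameters, and we do not treat stacks that change the variable order. We also leave open whether sigmoid networks with moderate weights require the factor $L$ contained in $\log\Lambda$.

## A. Oscillations of Monotone Networks

*Proof.* (Proposition 1)

Equation (1) holds for right partial derivatives because all inner functions are nondecreasing. Put $\delta=\alpha/(4\Lambda)$. Let $Q(x)$ be the expression (1) for $\partial_1F(x)$, with each slope $\phi_u'$ replaced by $\max(\phi_u',\delta)$. Any product of slopes changed by this replacement is at most $\delta$ afterwards. Hence
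$$0\le Q-\partial_1F\le\delta\Lambda=\alpha/4.$$
If $Q\equiv0$ there is nothing to prove, and otherwise $Q>0$ everywhere.

Set $\ell_u=\log\max(\phi_u'(g_u),\delta)$. Every path has nonnegative weight and contains each unit at most once, so
$$|\log Q(x)-\log Q(x')|\le\sum_u|\ell_u(x)-\ell_u(x')|.$$
Along the chain, each $\ell_u$ is unimodal or monotone, with values in $[\log\delta,0]$. The total variation of $\log Q$ is therefore at most $2N\log(1/\delta)$.

At a counted index, let $y\ge\alpha$ be the larger derivative. Then $Q\ge y$ at one endpoint and $Q\le y/2+\alpha/4\le3y/4$ at the other. Each counted index contributes at least $\log(4/3)>2/7$ to the variation. ∎

## B. Lemmas: Analytic Pieces and Positive Mixtures

**Lemma 1** (Few analytic pieces). *Let $F$ be a one-input monotone network with $N$ $\kappa$-regular units and path norm $\Lambda$, and let $0<\epsilon\le1/2$. Then $[0,1]$ splits into $O_\kappa(N\log(N\Lambda/\epsilon))$ intervals with the following property. For each interval $I=[x_0-r,x_0+r]$ there are $m\ge0$ and a function $f$, holomorphic on $|z-x_0|<4r$ and real on the real axis, such that*
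$$|f-m|\le m/20\ \text{ on this disc},\qquad |F'-f|\le\epsilon\ \text{ inside }I.$$

*Proof.* Set
$$\rho=\frac1{40\kappa},\qquad\eta=\frac{\epsilon}{400\kappa\Lambda},\qquad\delta=\frac{\eta}{N\Lambda},\qquad R=\kappa\log\frac\kappa\delta.$$

*The partition.* The function
$$\theta(x)=\sum_{v\le N}\max\{-R,\min\{g_v(x),R\}\}$$
is continuous and nondecreasing, with total increase at most $2NR$. Cut $[0,1]$ so that $\theta$ increases by at most $\rho/10$ on each interval.

Next, for each unit $v$, consider the levels $\pm R$ and the breakpoints of $\phi_v$. For each such level attained by $g_v$, add one cut where it is attained. There are $O_\kappa(NR)$ intervals in total.

Fix an interval $I$. By monotonicity, each $g_u(I)$ lies in one closed interval from the definition of regularity. Let $\psi_u$ be the corresponding branch of the derivative. Equation (1) holds inside $I$ with $\psi_u$ in place of $\phi_u'$.

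Let $A$ be the set of units with $g_u(I)\subset[-R,R]$. Every other unit stays in one tail. Its slope is thus within $\delta$ of a constant $\lambda_u\in[0,1]$.

*The differential equation.* For $v\in A\cup\{N+1\}$ and $\zeta\in\mathbb C^A$, define $V_v(\zeta)$ by (1), using the factor $\psi_u(\zeta_u)$ for $u\in A$ and $\lambda_u$ otherwise. All slopes on $I$ lie in $[0,1]$, so
$$\sum_{v\in A\cup\{N+1\}}\big|g_v'(x)-V_v(g_A(x))\big|\le N\delta\Lambda=\eta.\tag{2}$$

Put $\zeta^0=g_A(x_0)$ and $\mathcal B=\{\zeta:\|\zeta-\zeta^0\|_1\le\rho\}$. By the choice of partition, $g_A(I)\subset\mathcal B$.

Each path term $M$ of $V_v$ satisfies $|\partial_uM|\le\kappa|M|$ on $\mathcal B$, and $M(\zeta^0)\ge0$. Grönwall's inequality gives $|M|\le e^{\kappa\rho}M(\zeta^0)$ there. Summing over paths, we obtain for $\zeta,\zeta'\in\mathcal B$
$$|V_v(\zeta)-V_v(\zeta')|\le2\kappa\,V_v(\zeta^0)\,\|\zeta-\zeta'\|_1.\tag{3}$$
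In particular, $|V_v(\zeta)-V_v(\zeta^0)|\le V_v(\zeta^0)/20$.

Let $s=\sum_{v\in A}V_v(\zeta^0)$. Integrating (2) over $I$ gives $2r(0.95s-\eta)\le\rho/10$. Since $2r\le1$ and $\eta\le\rho/10$, we have $rs\le\rho/9$.

*The complex solution.* Consider the Picard map
$$\xi\mapsto\zeta^0+\int_{x_0}^zV_A(\xi(z'))\,dz'$$
on holomorphic $\mathcal B$-valued functions on $|z-x_0|<4r$. It preserves this class because $4r\cdot1.05s\le\rho$. By (3), its contraction factor in the supremum norm is at most $8\kappa rs<1/2$. Its fixed point $\xi$ is real on the real axis.

Let $E=\sup_I\|g_A-\xi\|_1$. Equations (2) and (3) give $E\le r(\eta+2\kappa sE)$, so $E\le\eta$.

Take $f=V_{N+1}\circ\xi$ and $m=V_{N+1}(\zeta^0)\le\Lambda$. Then $|f-m|\le m/20$ on the disc, and $|F'-f|\le\eta+2\kappa\Lambda\eta\le\epsilon$ inside $I$. ∎

**Lemma 2** (Positive logistic mixtures). *Let $f$ be holomorphic on $|z|<4$ and real on the real axis, with $|f-1|\le1/20$. For every integer $p\ge1$ there is a positive combination $h$ of $O(p^3)$ logistic densities, each of scale $\Omega(2^{-p}/p)$, such that*
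$$\|f\mathbf 1_{[-1,1]}-h\|_{L^1(\mathbb R)}=O(2^{-p}).$$
*All constants are absolute.*

*Proof.* We work in the Banach algebra of real power series with norm $\|\sum c_kz^k\|=\sum|c_k|2^k$. Cauchy's estimates give $\|f-1\|\le1/10$. Let $\Pi$ be truncation at degree $p$. It does not increase the norm, and $|q-\Pi q|\le2^{-p}\|q\|$ on $[-1,1]$.

*A continuous mixture.* Let $Z$ be a standard logistic variable, and let $\bar Z$ be $Z$ conditioned on $|Z|\le p$. Put $\alpha=1/(1000p)$ and $t=\alpha\bar Z$, so that $|t|\le1/1000$.

The map $b\mapsto b+t(1-b^2)$ is an increasing bijection of $[-1,1]$. Its inverse $\chi$ solves $\chi=z-t(1-\chi^2)$. The right side is a contraction of the ball $\|\chi-z\|\le1$. Together with $\chi'=(1-2t\chi)^{-1}$, this gives
$$\|\chi-z\|\le10|t|,\qquad\|\chi'-1\|\le10|t|.$$

Define $Tq=\mathbb E[(q\circ\chi)\chi']$. If $b$ is independent of $t$ and has density $q$ on $[-1,1]$, then $b+t(1-b^2)$ has density $Tq$. For $k\le p$,
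$$\|\chi^k\chi'-z^k\|\le(2+10|t|)^k(1+10|t|)-2^k\le2^k\big(e^{0.015|\bar Z|}-1\big).$$
Since $\Pr(|Z|>y)\le2e^{-y}$, the last factor has expectation at most $1/30$. Hence $\|Tq-q\|\le\|q\|/30$ for polynomials of degree at most $p$.

By the Neumann series, there is such a polynomial $q$ with $\Pi Tq=\Pi f$ and
$$\|q-1\|\le\frac1{10}+\frac{1.1}{29}<\frac12.$$
On $[-1,1]$ we therefore have $1/2\le q\le3/2$ and $|Tq-f|=O(2^{-p})$.

Replacing $\bar Z$ by $Z$ costs $O(e^{-p})$ in $L^1$. Thus $f\mathbf 1_{[-1,1]}$ is within $O(2^{-p})$ of the positive mixture
$$\int_{-1}^1q(b)\,k_b\,db,\qquad k_b(x)=\frac1{\nu(b)}\,\sigma'\Big(\frac{x-b}{\nu(b)}\Big),\qquad\nu(b)=\alpha(1-b^2).$$

*Discretization.* Discard the values $|b|>1-2^{-p}$, at cost $O(2^{-p})$. Split the remaining range into intervals so that one with center $b_0$ has half-length at most $\nu_0/8$, where $\nu_0=\nu(b_0)$. As $\nu$ is $2\alpha$-Lipschitz, $O(\int db/\nu)=O(p^2)$ intervals suffice.

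For complex $b$ with $|b-b_0|\le\nu_0/2$, we have $|\nu(b)/\nu_0-1|\le1/500$. For real $x$, the argument $\omega=(x-b)/\nu(b)$ then satisfies $|\operatorname{Im}\omega|\le1+|\operatorname{Re}\omega|/10$. In this region $\sigma'$ is holomorphic and $|\sigma'(\omega)|\le Ce^{-|\operatorname{Re}\omega|}$. Consequently $b\mapsto k_b(x)$ is holomorphic on the disc and bounded by
$$C'\nu_0^{-1}e^{-|x-b_0|/(2\nu_0)}.$$
Its Taylor polynomial of degree $p$ in $b$ therefore has $L^1(dx)$ error $O(4^{-p})$, uniformly on the interval.

Gaussian quadrature with $p$ nodes for the weight $q$ has positive coefficients and integrates this polynomial exactly. Its $L^1$ error is thus $O(4^{-p})$ times the mass of $q$ on the interval. Summing over intervals proves the lemma. ∎

We will also use the case $f=1$. After integration and rescaling, it gives:

**(R)** The function $\operatorname{ramp}(t)=\min\{1,\max\{t,0\}\}$ is within $O(2^{-p})$, uniformly on $\mathbb R$, of a positive combination of $O(p^3)$ sigmoids with slopes $O(p2^p)$ and total weight $O(1)$.

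## C. Proof of Depth Collapse

*Proof.* (Theorem 1)

Apply Lemma 1 with accuracy $\epsilon/2$. On an interval with $m=0$ we have $f=0$, and use no units. On every other interval, apply Lemma 2 to $f(x_0+rz)/m$. This approximates $f\mathbf 1_I$ within $O(mr2^{-p})$ using $O(p^3)$ logistics. Moreover,
$$\sum_I1.9\,mr\le\sum_I\int_If\le F(1)-F(0)+\epsilon/2\le2.$$
The sum of all the mixtures is therefore within $\epsilon/2+O(2^{-p})$ of $F'\mathbf 1_{[0,1]}$. Choose $p=O(\log(1/\epsilon))$ to make this at most $\epsilon$, and let $G$ be the integral of the sum from $-\infty$. ∎

*Proof.* (Corollary 1)

Rescaling $[-R,R]$ to $[0,1]$ multiplies the path norm by at most $2R$. Theorem 1 and the tail assumption give a positive mixture within $2\epsilon$ of the density. Its total weight is within $2\epsilon$ of one, so normalizing costs at most another $2\epsilon$. ∎

*Proof.* (Corollary 2)

Replace each $f$ in Lemma 1 by its Taylor polynomial of degree $p=O(\log(1/\epsilon))$. As $\sum_Imr=O(1)$, every member of $\mathcal F$ is within $O(\epsilon)$ of a piecewise polynomial with $t=O_\kappa(N\log(N\Lambda/\epsilon))$ pieces.

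We now use the following theorem of Acharya et al. (2017). Suppose a density is at $L^1$ distance $\mathrm{OPT}$ from the $t$-piece polynomials of degree $p$. From $M=O(t(p+1)/\epsilon^2)$ samples, their algorithm finds a piecewise polynomial within $4\,\mathrm{OPT}+\epsilon$ of it, in time $\tilde O(M\,\mathrm{poly}(p))$ and with probability at least $9/10$. Rescaling $\epsilon$ by a constant gives the claim. ∎

## D. Proof of the Separation

*Proof.* (Theorem 2)

(a) In one period of $F_n'$, let $e_1,e_2$ be the absolute errors in the average slope of $F$ over the two halves. Under the uniform hypothesis, $e_1,e_2\le1/4$ in every period. Under the $L^1$ hypothesis, Markov's inequality gives $e_1+e_2\le1/2$ in at least half of the periods.

Each such period contains a point with $F'\ge7/4-e_1$, followed by one with $F'\le1/4+e_2$. The first value is at least one and at least twice the second. Proposition 1 with $\alpha=1$ gives $2^{n-1}\le7N\log(4\Lambda)$.

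There are at most $2^{N+1}$ paths, each with at most $N+1$ weights. If the weights are at most $2^B$, then $\log(4\Lambda)\le6NB\log2$, and so $2^n\le64N^2B$.

(b) Put $h_{-1}(x)=x$, and for $l\ge0$ put
$$h_l=\min\{h_{l-1},\,2^{-l}-h_{l-1}\}=h_{l-1}-2\operatorname{ReLU}(h_{l-1}-2^{-l-1}).$$
By induction $h_l(x)=\operatorname{dist}(x,2^{-l}\mathbb Z)$ on $[0,1]$, which gives the ReLU network.

The arguments of the ReLUs are at most $1/2$, so we may replace each ReLU by the approximation (R). Each step of the recursion is 1-Lipschitz, so the errors add. A choice $p=O(n)$ suffices.

(c) We may assume $n\ge5$. Put $y_l^\pm=x\pm\frac34h_l$ and $c_l=\frac34\,2^{-l}$. Then $y_{-1}^+=7x/4$, $y_{-1}^-=x/4$, $F_n=y_n^+$, and
$$y_l^+=\min\{y_{l-1}^+,\ y_{l-1}^-+c_l\},\qquad y_l^-=\max\{y_{l-1}^-,\ y_{l-1}^+-c_l\}.$$

Let $\beta=8^n$. Replace $\max(s,t)$ by
$$\operatorname{smax}(s,t)=4+\frac1\beta\,\sigma^{-1}\Big(\frac{\sigma(\beta(s-4))+\sigma(\beta(t-4))}2\Big),$$
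and $\min(s,t)$ by $-\operatorname{smax}(-s,-t)$. The latter is the same formula with $-4$ in place of $4$.

Each step is now a DDSF layer of width four, with its affine output maps absorbed into the next layer. A last layer of width one returns the approximation $F$ of $y_n^+$.

With $U=e^{\beta(s-4)}$ and $V=e^{\beta(t-4)}$,
$$\operatorname{smax}(s,t)=4+\frac1\beta\log\frac{U+V+2UV}{2+U+V}.$$
For $|s|,|t|\le3$, this differs from the maximum by at most $1/\beta$. For $s\ne t$, its gradient differs from that of the maximum by $O(e^{-\beta|s-t|}+e^{-\beta})$. Hence all computed values are within $(n+1)/\beta$ of the exact ones, and all arguments stay in $[-3,3]$.

Suppose $x$ is at distance at least $4^{-n}$ from $2^{-n-1}\mathbb Z$. At step $l$, the exact arguments of each gate differ by
$$\tfrac32|h_{l-1}-2^{-l-1}|\ge\tfrac32\,4^{-n}.$$
The computed arguments have the same order and differ by at least $4^{-n}$. The rows of the exact Jacobians are standard basis vectors, so the chain rule gives $|F'(x)-F_n'(x)|=O(ne^{-2^n})$.

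The remaining set has measure $O(2^{-n})$. Since $F'\ge0$ and $F(1)-F(0)=1+O(n8^{-n})$, the integral of $F'$ over that set is also $O(2^{-n})$. ∎

## E. Simulation with Unbounded Weights

An **exponential network** uses the two increasing activations $e^t$ and $-e^{-t}$. The Gumbel function $\gamma(t)=\exp(-e^{-t})$ is a monotone exponential network with two units. It is 1-Lipschitz and increases strictly from 0 to 1.

Reflection exchanges the two activations. By storing each unit together with its negative, we can therefore write any signed exponential network in $s$ as a monotone one in $(s,-s)$. This doubles the size and preserves the depth.

The next lemma removes the input $-s$, at the price of adding a nondecreasing **carrier** $\Gamma(s)$ to the output. The size of the carrier depends only on the depth of the simulated network. This will keep our recursion polynomial.

**Lemma 3** (Carriers). *Let $H(z,s)=H^+(z,s,-s)$, where $H^+$ is a monotone exponential network with $m$ units and depth $D$. For every compact set of pairs $(z,s)$ and every $\epsilon>0$, there are monotone exponential networks $\tilde H$ and $\Gamma$ with*
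$$|\tilde H(z,s)-\Gamma(s)-H(z,s)|\le\epsilon$$
*on that set. Here $\tilde H$ has at most $2m+2D$ units, while $\Gamma$ has at most $2D$ units and depth at most $D$.*

*Proof.* We construct functions $C_1(s),\dots,C_D(s)$. Let $\mathcal C_i$ be the cone of nonnegative combinations of $s$ and of $e^{C_k},-e^{-C_k}$ for $k\le i$. We will have $C_i\in\mathcal C_{i-1}$, so every member of $\mathcal C_D$ has the size and depth required of $\Gamma$.

Call a function *available* if it is a constant plus a nonnegative combination of the inputs and the units of $\tilde H$ built so far. We represent each input and unit of $H^+$ of depth at most $i$ as an available function minus a member of $\mathcal C_i$. For the inputs, use $z-0$, $s-0$ and $0-s$.

Consider the units of depth $i$. Their preactivations, computed from the values already represented, have the form $t=\tilde t-c_t$, with $\tilde t$ available and $c_t\in\mathcal C_{i-1}$. Let $C_i$ be the sum of these $c_t$. Then $t+C_i$ is available for every such unit.

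Add the two units $e^{C_i}$ and $-e^{-C_i}$. For each unit of depth $i$, add two more units computing the appropriate left side below:
$$-\eta^{-1}\exp\big(-C_i-\eta e^{t+C_i}\big)=-\eta^{-1}e^{-C_i}+e^t+O(\eta),$$
$$\eta^{-1}\exp\big(C_i-\eta e^{-t-C_i}\big)=\eta^{-1}e^{C_i}-e^{-t}+O(\eta).$$
Both left sides use positive weights and the permitted activations. In each line, the first term on the right belongs to $\mathcal C_i$. The error is uniform on the compact set as $\eta\downarrow0$.

The represented values thus follow the computation of $H^+$, with a small error introduced at each unit. By continuity, there is a tolerance for these errors that gives output error at most $\epsilon$. It depends only on $H^+$, the compact set and $\epsilon$. At depth $i$, choose $\eta$ after $C_i$ to meet this tolerance. The represented output is $\tilde H-\Gamma$ with $\Gamma\in\mathcal C_D$. ∎

*Proof.* (Theorem 3)

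Let $X=\{0,\dots,2^n-1\}$. Call a finite family of functions on $X$ **$N$-realizable** if it is a limit of output families of monotone sigmoid networks with $N$ shared units. For fixed $N$, this property is closed under limits. Locally uniformly in $t$,
$$e^t=\lim_{M\to\infty}e^M\sigma(t-M),\qquad-e^{-t}=\lim_{M\to\infty}e^M(\sigma(t+M)-1).$$
Applying a monotone exponential network with $m$ units to an $N$-realizable family, and adjoining its output, therefore gives an $(N+m)$-realizable family.

*Step 1: prefix codes.* Let $b_1,\dots,b_n$ be the bits of $x\in X$, most significant first. Define
$$S_0=0,\qquad S_l(b_1,\dots,b_l)=b_1+\gamma\big(S_{l-1}(b_2,\dots,b_l)\big).$$
Each $S_l$ is strictly increasing in lexicographic order. We also regard $S_l$ as a function on $X$, through the first $l$ bits.

A signed exponential network can recover these bits from $S_l$. If $\omega>0$ is smaller than all gaps between values of $S_l$, then
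$$b_i=\lim_{\beta\to\infty}\gamma\Big(\beta\big(S_l-S_l(b_1,\dots,b_{i-1},1,0,\dots,0)+\omega\big)\Big).$$
Thus $O(n^2)$ units recover $b_1,\dots,b_l$ to any desired accuracy. Steep copies of $\gamma$ likewise simulate Boolean gates to any accuracy, with $O(1)$ units per gate.

*Step 2: removing one bit from a carrier.* Suppose that $S_{l-1}$, $S_l$ and
$$Z_l=\Gamma_l(S_l)+u_l+\varepsilon_l\tag{4}$$
have been realized. Here $u_l$ takes values in $[0,2]$, $\varepsilon_l$ is an error, and $\Gamma_l$ is a monotone exponential network of depth at most $D_l$ with at most $2D_l$ units. Put
$$C^i=\Gamma_l\big(S_l(b_1,\dots,b_{l-1},i)\big),\qquad i=0,1.$$
Adding a large multiple of $S_l$ to both $Z_l$ and its carrier makes $C^1-C^0$ as large as we wish. We then have:

| | $Z_l-C^0$ | $Z_l-C^1$ |
|---|---|---|
| $b_l=0$ | $u_l+\varepsilon_l$ | arbitrarily negative |
| $b_l=1$ | arbitrarily positive | $u_l+\varepsilon_l$ |

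By Step 1, signed exponential networks compute $C^0$ and $C^1$ from $s=S_{l-1}$ to any accuracy. They use $O(D_l+n^2)$ units. Their depth is $D_l+O(n^2)$, because the two copies of $\Gamma_l$ run in parallel.

We may therefore feed $Z_l-C^0$ and $Z_l-C^1$ into a monotone network and apply Lemma 3 with $(z,s)=(Z_l,S_{l-1})$. The result again has the form (4), with $l-1$ in place of $l$. We use this operation in two ways.

*Step 3: realizing the codes.* Suppose $x,S_0,\dots,S_{k-1}$ have been realized together. Set $u_l=S_{k-l}(b_{l+1},\dots,b_k)$, so that
$$u_{l-1}=b_l+\gamma(u_l),\qquad u_0=S_k.$$

Let $j$ be the integer with bits $(b_1,\dots,b_{k-1},1,0,\dots,0)$. It can be computed from $S_{k-1}$ by Step 1, and $b_k$ is the limit of $\gamma(\beta(x-j+1/2))$. Lemma 3 with $z=x$ gives (4) for $l=k-1$, with arbitrarily small error and $D_{k-1}=O(n^2)$.

For $l=k-1,\dots,1$, apply Step 2 with
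$$H=\gamma(Z_l-C^0)+\gamma(Z_l-C^1).$$
By the table, $H$ approximates $b_l+\gamma(u_l)$. As $\gamma$ is 1-Lipschitz, the error grows by an arbitrarily small amount. The depths satisfy $D_{l-1}\le D_l+O(n^2)$.

At $l=0$ the carrier is constant, and a bias removes it. We have approximated $S_k$ using $O(n^4)$ new units, a number independent of the accuracy. Passing to the limit realizes $S_k$ together with the earlier functions. By induction, $S_0,\dots,S_n$ are jointly $O(n^5)$-realizable.

*Step 4: an exponential ramp.* We have
$$\sigma(t)=\int_{\mathbb R}\gamma(t-b)\,e^{b-e^b}\,db.$$
Restricting to $|b|\le p$ costs $O(e^{-p})$. For real $t$, the function $b\mapsto\gamma(t-b)$ is holomorphic and bounded by one on $|\operatorname{Im}b|\le1$. Gaussian quadrature with $p$ nodes on each unit interval therefore approximates $\sigma$ uniformly within $O(2^{-p})$, with positive coefficients.

Combining this with (R), we obtain a monotone exponential network $r_p$ of depth two and size $O(p^5)$ that is uniformly within $O(2^{-p})$ of the ramp. Its reflection $-r_p(-t)$ is also a monotone exponential network.

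*Step 5: realizing $f$.* Now take $u_l=2^{-n}f(x)$ for every $l$. Step 1 and Lemma 3 give (4) for $l=n$, with arbitrarily small error and $D_n=O(n^2+K)$.

For $l=n,\dots,1$, let
$$\mu=2^{-n}f(b_1,\dots,b_{l-1},1,0,\dots,0).$$
A signed network with $O(n^2+K)$ units computes $\mu$ from $S_{l-1}$ to any accuracy. Apply Step 2, including this network, with
$$H=\mu+r_p(Z_l-C^1-\mu)-r_p(C^0+\mu-Z_l).$$

Since $f$ is nondecreasing, $u_l\le\mu$ when $b_l=0$ and $u_l\ge\mu$ when $b_l=1$. In either case, the table shows that $H$ equals $u_l$ up to $|\varepsilon_l|+O(2^{-p})$. The depths satisfy $D_{l-1}\le D_l+O(n^2+K)$, so the total number of units is $\mathrm{poly}(n,K,p)$.

At $l=0$, remove the constant carrier and multiply by $2^n$. A choice $p=O(n)$ makes the error strictly smaller than $2^{-n}$. By the definition of realizability, an actual monotone sigmoid network achieves the same bound.

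Finally, put $\Delta=2^{-n-7}$ and apply this result, with $n+8$ bits, to
$$f(j)=\big\lfloor\Delta^{-1}F_n(\min\{1,j\Delta\})\big\rfloor.$$
This function has circuits of size $\mathrm{poly}(n)$. The network $\Delta F(x/\Delta)$ is within $2\Delta$ of $F_n$ at the grid points. It is nondecreasing and $F_n$ is 2-Lipschitz, so its error on $[0,1]$ is at most $4\Delta\le2^{-n-4}$. ∎
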